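# A short convergence proof for policy iteration with observation costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When observing a Markov decision process is costly, a policy can prescribe a sequence of actions to carry out between one observation and the next. Hansen (1997) computes such policies by policy iteration, pruning the search for sequences with a heuristic that is not admissible. His main theorem says that, in a finite discounted problem, the algorithm converges to an optimal policy in finitely many iterations if it is optimal to obtain perfect information at finite intervals.

We give a shorter proof, based on one observation: at the state where the current policy falls furthest short of optimal, the heuristic cannot reject an optimal sequence. The proof covers both readings of the hypothesis. If from each state *some* optimal policy obtains perfect information, the policy becomes optimal and constant after finitely many iterations. If *every* optimal policy does, the algorithm also passes its convergence test and stops. A two-state example shows that stopping can fail under the first reading.

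## 1 Introduction

In a Markov decision process (MDP), the decision maker ordinarily sees the state before every action. If inspections or sensor readings have a price, it may be better to act for a while without them. The result is a partially observable MDP (POMDP) with a useful feature: each time the state is revealed, the past can be forgotten.

Hansen (1997) exploits this feature in a form of policy iteration (Howard, 1960) that stores one value and one action sequence per state. His convergence proof has three stages. An induction on sequence length shows that, when an improving sequence is pruned, a shorter one improves some other state. The theory of finite MDPs then gives optimality under a length bound, which is raised until it no longer matters. Finally, a limit along an infinite unpruned path is used to show that the algorithm stops. This is the only earlier proof of the theorem that we know.

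The proof given here compares the current policy directly with an optimal one. A single chain of three inequalities replaces the induction, the optimality theory for bounded sequences, and the passage from bounded to unrestricted policies. We retain Howard's monotonicity argument, which is proved below, and we replace the infinite path by a tail estimate. No result of Hansen's report or of MDP theory is assumed.

The ingredients have precedents. Following an optimal path to the search frontier comes from the analysis of A* (Hart, Nilsson, & Raphael, 1968), and bounding the largest error by a fraction of itself is standard in discounted dynamic programming (e.g., Puterman, 1994). Backups of variable depth in completely observable MDPs are studied by van Nunen and Wessels (1976) and by Rosenberg et al. (2023). The latter point out that their analysis needs only contraction toward the optimal value. For costly sensing, Hansen, Barto, and Zilberstein (1996) justify a related pruning rule for reinforcement learning. Kapoor and Nair (2025) certify the optimality of a truncated policy using a bound from the completely observable problem. Our contribution is to apply the frontier and contraction arguments together to Hansen's inadmissible search.

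Section 2 sets out the model and the hypothesis. Section 3 states the algorithm and proves the theorem, first for actions that give perfect information or none, and then for imperfect information, where the stopping result assumes shallowest-first expansion. Section 4 gives the example that separates the two readings.

## 2 Model

The sets of states $S$, actions $A$ and observations $Z$ are finite. Action $a$ in state $s$ earns $r(s,a)$, leads to $s'$ with probability $p(s,a,s')$, and produces an observation whose distribution depends on $a$ and $s'$. Rewards are discounted by $\beta$, where $0<\beta<1$.

Until Section 3.5, every action is of one of two kinds. After a *revealing* action, the observation determines the new state. This includes resets. A *blind* action always produces the same observation. At least one action is revealing.

A *policy* $\sigma$ maps finite observation histories to actions. Its expected discounted return from $s$ is $J(s,\sigma)$. The policies form a product of finite sets, hence a compact space, and discounting makes $J(s,\cdot)$ continuous. It therefore attains a maximum on every nonempty closed set of policies. Put

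$$V^*(s)=\max_\sigma J(s,\sigma),$$

and call a maximizer *optimal from $s$*. Randomization only averages returns and cannot exceed $V^*$. All returns lie in an interval of length $C=(\max r-\min r)/(1-\beta)$.

The hypothesis that it is optimal to obtain perfect information at finite intervals has two readings.

**(H1)** From each state, some optimal policy eventually takes a revealing action.

**(H2)** From each state, every optimal policy eventually takes a revealing action.

Since optimal policies exist, (H2) implies (H1). They differ only when observing ties exactly with never observing.

## 3 Algorithm

The algorithm in this section is Hansen's. We restate it so that the proofs can be checked without his report.

### 3.1 Multi-step backups

A *sequence* is a string $u=a_1..a_k$, with $k\ge1$, in which $a_1,\dots,a_{k-1}$ are blind. It is *complete* if $a_k$ is revealing and *blind* otherwise. Let $g(s,u)$ be the expected discounted reward earned while executing $u$ from $s$, and let $p(s,u,s')$ be the probability of ending in $s'$. Given $V:S\to\mathbb R$, the *score* of $u$ is

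$$f_V(s,u)=g(s,u)+\beta^{k}\sum_{s'}p(s,u,s')V(s').$$

Because $k\ge1$, for every constant $m\ge0$,

$$U\le V+m\quad\Longrightarrow\quad f_U(s,u)\le f_V(s,u)+\beta m. \tag{1}$$

A *multi-step policy* $\delta$ assigns a complete sequence $\delta(s)$ to each state, to be executed when the process starts in $s$ or is revealed to be in $s$. By (1), the map $(T_\delta V)(s)=f_V(s,\delta(s))$ is a monotone contraction. Its fixed point $V^\delta$ is the return of $\delta$, so $V^\delta\le V^*$. We call $\delta$ *optimal* if $V^\delta=V^*$.

Under (H1), choose for each $s$ a complete sequence $w_s$ with which some policy optimal from $s$ begins. Let $L$ be the greatest length of these sequences. Then

$$V^*(s)\le f_{V^*}(s,u)\quad\text{for every nonempty prefix } u \text{ of } w_s. \tag{2}$$

Indeed, the optimal policy first earns $g(s,u)$. Conditional on the observations so far and on the state $s'$ then reached, its remainder is a policy started in $s'$, and so earns at most $V^*(s')$. This is the familiar fact that free information cannot hurt, which also motivates Hansen's heuristic.

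### 3.2 Heuristic search

The search at state $s$ uses a table $V$ and a length bound $b$. It starts with a list OPEN of all one-action sequences. To *expand* a blind sequence $u$ is to add $ua$ to OPEN for every action $a$. If an expansion is requested for a sequence of length $b$, the sequence is *cut off* instead. Either of two procedures may be used.

- *Best-first search.* Repeatedly remove a sequence $u$ of greatest score from OPEN. If it is blind, request its expansion. If it is complete, end the search, first setting $\delta(s)=u$ if $f_V(s,u)>V(s)$.

- *Depth-first branch and bound.* Until OPEN is empty, remove its newest sequence $u$. Discard $u$ if $f_V(s,u)\le V(s)$. Otherwise, request its expansion if it is blind, and set $\delta(s)=u$ and $V(s)=f_V(s,u)$ if it is complete.

Call an assignment to $\delta(s)$ an *update*. If a search makes no update, then

$$f_V(s,u)\le V(s)\quad\text{for every generated } u \text{ that is neither expanded nor cut off.} \tag{3}$$

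In depth-first search, these are the discarded sequences. In best-first search, they are the last sequence removed, which scores at most $V(s)$, and those still on OPEN, which score no higher.

### 3.3 Policy iteration

Figure 1 gives the outer loop. An iteration is *idle* if it makes no update. The proof of Theorem 2 shows that this is the same as leaving the policy unchanged, so step 4 is Hansen's modified convergence test.

> 1. *Start:* Choose any multi-step policy $\delta$ and any integer $b\ge1$.
> 2. *Evaluate:* Set $V=V^\delta$.
> 3. *Improve:* Run the search at each state.
> 4. *Test:* If the iteration was idle and nothing was cut off, stop. If it was idle and something was cut off, raise $b$ to any larger integer. Unless stopped, return to step 2.
>
> Figure 1: Hansen's multi-step policy iteration.

**Theorem 1** *Assume (H1). If an iteration is idle, and either $b\ge L$ or nothing is cut off, then the current policy is optimal.*

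*Proof.* Let $m\ge0$ be the maximum of $V^*-V$, attained at $s$. Let $u$ be the longest prefix of $w_s$ generated by the search at $s$. Being longest, $u$ was not expanded. Nor was it cut off, since either nothing was cut off or every blind prefix of $w_s$ is shorter than $b$. By (2), (1) and (3), in that order,

$$V(s)+m=V^*(s)\le f_{V^*}(s,u)\le f_V(s,u)+\beta m\le V(s)+\beta m.$$

Hence $m=0$. □

### 3.4 Convergence

**Theorem 2** *Run the algorithm of Figure 1 with either search procedure.*

*(a) Under (H1), after finitely many iterations the policy is optimal and never changes again.*

*(b) Under (H2), the algorithm stops after finitely many iterations with an optimal policy.*

*Proof.* If the algorithm stops, its policy is optimal by Theorem 1. Suppose, then, that it runs forever.

(a) Consider a non-idle iteration that turns $\delta$ into $\delta'$. Let $W(s)$ be the score accepted in the last update at $s$, or $V^\delta(s)$ if there was none. Then $W\ge V^\delta$ and $W\ne V^\delta$. The table $V$ never exceeds $W$ during the iteration, so $W\le T_{\delta'}W$. Applying $T_{\delta'}$ repeatedly gives $W\le V^{\delta'}$. Thus each non-idle iteration raises the value of some state and lowers none.

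Only finitely many policies can occur while $b$ is fixed, so there are infinitely many idle iterations, and $b\to\infty$. At an idle iteration with $b\ge L$, the policy is optimal by Theorem 1. Its value cannot be raised, so all later iterations are idle.

(b) The policies that use only blind actions form a closed set, and by (H2) none is optimal from any state. Hence there is an $\varepsilon>0$ such that each earns at most $V^*(s)-\varepsilon$ from every $s$. Continuing a blind sequence $u$ of length $b$ with blind actions forever shows that

$$f_{V^*}(s,u)\le V^*(s)-\varepsilon+C\beta^b. \tag{4}$$

By (a), there is an idle iteration with $V=V^*$, $b\ge L$ and $C\beta^b<\varepsilon$. In it, every blind sequence of length $b$ scores below $V^*(s)$. Depth-first search discards such sequences. Best-first search never selects one, because until it ends OPEN holds a prefix of $w_s$, which scores at least $V^*(s)$ by (2). Nothing is cut off, so the algorithm stops, a contradiction. □

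This completes the proof of the main theorem. We add two remarks.

First, (H2) is used one state at a time, and it can be waived at an absorbing state with zero rewards. All scores there are zero, so depth-first search expands nothing. Neither does best-first search, if ties favor complete sequences.

Second, Hansen's intermediate theorem, that an idle iteration certifies optimality under the current bound, was not needed. It follows from the same chain of inequalities. Define $V^*$ using only the policies that never take $b$ blind actions in a row. This class is closed and contains the remainders of its members, so (2) holds for it with $L\le b$.

### 3.5 Actions with imperfect information

Hansen sketches an extension in which sequences become finite conditional plans, and leaves the order of expansion unspecified. We make it precise as follows.

A *plan* from $s$ is a finite nonempty tree of actions that branches on the observations of positive probability and never continues past a revealing action. An end of the plan is *open* if its last action is not revealing. A plan with no open end is *complete*. To expand a plan, choose an open end of least depth and form one child for each action that can be attached there. If that depth is $b$, the plan is cut off instead.

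Let $\tau\ge1$ be the number of actions the plan executes, and let $s_t$ and $a_t$ be the state and action at time $t$. The score is

$$f_V(s,u)=\mathbb E\Big[\sum_{t=0}^{\tau-1}\beta^t r(s_t,a_t)+\beta^\tau V(s_\tau)\Big].$$

Hypotheses (H1) and (H2) now say that some, or every, optimal policy from each state begins with a complete plan.

Theorems 1 and 2 hold in this setting. Read "subplan" for "prefix," "depth" for "length," and "incomplete plan" for "blind sequence." Statements (1)–(3) hold for the same reasons as before, and there are finitely many plans of bounded depth. Only (4) needs a new justification.

A policy fails to begin with a complete plan from $s$ exactly when, for every $n$, it has positive probability of taking no revealing action in its first $n$ steps. For each $n$ this condition depends on finitely many histories, so these policies form a closed set. By (H2), they earn at most $V^*(s)-\varepsilon$ for some $\varepsilon>0$, which can be chosen independent of $s$.

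A plan $u$ that can be cut off has all its open ends at depth $b$. Continue it optimally after each revealing action, and with non-revealing actions forever after each open end. The resulting policy lies in the closed set and earns at least $f_{V^*}(s,u)-C\beta^b$. This proves (4) for every plan that can be cut off, which is all that part (b) requires.

The least-depth rule was used only in this last step. Theorem 1 and Theorem 2(a) hold for any rule that chooses the open end.

## 4 Example

The following problem shows that Theorem 2(b) is false under (H1) alone.

There are two states, and each new state is drawn uniformly and independently of the past. An action consists of a guess at the current state, which earns 4 if correct, and a decision whether to pay $c\in[0,1]$ to see the next state. The discount factor is $1/2$.

If a policy pays at time $t$ with probability $\ell_t$, its guess at time $t+1$ earns at most $2+2\ell_t$ in expectation. Its return is therefore at most

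$$4+\sum_{t\ge0}2^{-(t+1)}(2+2\ell_t)-c\sum_{t\ge0}2^{-t}\ell_t=6+(1-c)\sum_{t\ge0}2^{-t}\ell_t,$$

with equality if it guesses correctly whenever it knows the state. Thus always paying is optimal, $V^*=8-2c$, and (H1) holds. A blind sequence $u$ of length $k$ that starts with the correct guess has $g(s,u)=6-4\cdot2^{-k}$, and so

$$f_{V^*}(s,u)=6+(4-2c)\,2^{-k}.$$

Take $c=1$. By Theorem 1, the algorithm can stop only in an iteration with $V=V^*=6$. In such an iteration, all these blind sequences score above 6. Every complete sequence scores at most 6, since its score is the return of a policy. Both searches therefore reach length $b$ and cut off a sequence, whatever the value of $b$. The algorithm finds an optimal policy but never stops.

The example also shows which reading Hansen's proof requires. That proof passes from a strict inequality for every $k$ to a strict inequality in the limit. Only the weak inequality follows, and it contradicts (H2) but not (H1).

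For $c<1$, (H2) holds, with gap $\varepsilon=2(1-c)$. The same calculation shows that the algorithm cannot stop until $2^b\ge(2-c)/(1-c)$. The length bound must therefore grow like $\log(1/\varepsilon)$, which is the order given by (4).

## 5 Conclusion

Hansen's heuristic underestimates the score under $V^*$ by at most $\beta$ times the largest error in the current value function. At the state where that error is attained, this is too little to hide an optimal sequence. For finite discounted problems, this fact and monotonicity give convergence in finitely many iterations whenever some optimal policy obtains perfect information at finite intervals. When every optimal policy does so, a tail estimate shows that the algorithm also detects its convergence, given shallowest-first expansion in the case of imperfect information.

## References

[1] Hansen, E.A. (1997) Markov decision processes with observation costs. CMPSCI Technical Report 97-01, University of Massachusetts, Amherst.

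[2] Hansen, E.A.; Barto, A.G.; and Zilberstein, S. (1996) Reinforcement learning for mixed open-loop and closed-loop control. In *Advances in Neural Information Processing Systems 9*.

[3] Hart, P.E.; Nilsson, N.J.; and Raphael, B. (1968) A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics* 4(2):100-107.

[4] Howard, R.A. (1960) *Dynamic Programming and Markov Processes.* MIT Press, Cambridge, MA.

[5] Kapoor, V. and Nair, J. (2025) MDPs with a state sensing cost. arXiv:2505.03280.

[6] Puterman, M.L. (1994) *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, New York.

[7] Rosenberg, A.; Hallak, A.; Mannor, S.; Chechik, G.; and Dalal, G. (2023) Planning and learning with adaptive lookahead. In *Proceedings of the AAAI Conference on Artificial Intelligence.* arXiv:2201.12403.

[8] van Nunen, J.A.E.E. and Wessels, J. (1976) The generation of successive approximation methods for Markov decision processes by using stopping times. Memorandum COSOR 76-22, Technische Hogeschool Eindhoven.
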